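# Blind Judges, Blamed Victims: What one-bit gossip must give up to stay strictly stable under misperception

Claude

*Autonomous unpublished manuscript*

**Abstract**

Odouard and Price showed that cooperation and honest gossip can be strictly stable together if speakers are judged by a chain of observers who see the interaction perfectly. We ask how much of this result survives when each witness independently misperceives an action with probability $\eta>0$. Words are still heard in common, and each observer hears the two actors and her own chain. With one-bit reputations, we prove that no observer in a strictly stable state uses what she saw, however small $\eta$ is and whatever the finite vocabulary. If words are also one bit, cooperation requires that the verdict on an agent depend on what was done *to* her. It also requires that actions be executed wrongly at a rate above $\eta(1-2\eta)/(1-2\eta^2)$. An explicit norm attains this threshold when $\eta\le 1/4$, at most half of the agents are observers, and the benefit of cooperation is large enough. Three reputation levels can restore eyewitness testimony, but a fixed strategy with finitely many levels does so only on a null set of perception channels.

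**Highlights**

- With one-bit tags and noisy perception, strictly stable observers judge words alone
- With one-bit words too, a lone defector and her victim must give each other the same tag, if they began with equal tags and were expected to cooperate
- Such gossip needs mistakes in action to be about as common as mistakes in perception
- A norm that judges the pair jointly shows that this bound is sharp

## 1 Introduction

Indirect reciprocity needs someone to report who cooperated, and the reporter needs a reason to be accurate. Odouard and Price (2022) supply one through *meta-signaling*. Each actor tags her partner, an observer may tag her according to whether she told the truth, another observer may tag that observer, and so on. With occasional errors in actions and words, their "stern discriminator" strictly outperforms every alternative. Any sufficiently small positive error rates will do, so cooperation can be as close to complete as one likes.

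These errors are public: everyone present sees the same action and hears the same word. A witness who may have *seen* wrongly has a harder problem. She is rewarded for satisfying the next witness, and earlier reports may predict his opinion better than her own eyes do. So we ask:

> *When witnesses can misperceive, which norms keep gossip and cooperation strictly stable, and how cooperative can they be?*

We allow all strategies, including those with unlimited memory. For observer chains with independent perception errors, the answer has three parts.

1. *Observers must ignore their eyes.* With two tags and any finite vocabulary, no observer's word depends on her perception (Theorem 1).
2. *Victims must share the blame, and error has a floor.* With two tags and two words, any cooperation requires that the tag an actor gives depend on her own action. The action error rate must exceed an explicit function of $\eta$ (Theorem 2).
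3. *The floor is attained.* A norm we call *joint judging* is stable at every action error rate above the floor, provided $\eta\le1/4$, observers are at most half the population, and the benefit is large enough (Theorem 3).

Section 2 reviews earlier work. Section 3 proves the limits and Section 4 gives the construction. Section 5 examines what extra tags and words can buy.

## 2 Background

### 2.1 Reputations can tolerate noise...

The leading eight norms (Ohtsuki and Iwasa, 2006) judge an agent by her action and the two prior reputations. Glynatsi, Hilbe and Murase (2025) give exact stability conditions for public norms under assessment, execution and perception errors. Murase and Hilbe (2023) and Glaubitz and Fu (2024) also let the recipient's reputation change. Peña, Garcia and Handfield (2026) examine all norms based on both actions and both reputations. Their consistency condition leaves free the verdict on an agent whose partner deviated.

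These stability results take the assessor's compliance as given. Once she must strictly prefer to comply, that free verdict becomes constrained, and none of the leading eight can serve as the actors' one-bit signaling rule in a stable cooperative state of our model.

### 2.2 ...but witnesses may not

Several ideas used below come from economics. Players who know what to expect may disregard noisy evidence to the contrary (Matsushima, 1991; Bagwell, 1995). Those who speak in sequence may herd (Banerjee, 1992; Bikhchandani, Hirshleifer and Welch, 1992).

The closest predecessor of Theorem 1 is Strulovici (2020). He shows that a sequence of self-interested investigators unravels when evidence can run out. When evidence is reproducible, he obtains truthful equilibria by rewarding vindicated reports according to how surprising they were. Our evidence is free and inexhaustible, and we demand strict stability. The obstruction is that a reputation system has only a few rewards to offer.

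Our construction checks simultaneous reports against each other. This is an established device (Ben-Porath and Kahneman, 1996), and it has been applied to the two sides of a transaction (Papaioannou and Stamoulis, 2005; Jurca and Faltings, 2007). It is also known that rewarding simple agreement can fail for rare events (Miller, Resnick and Zeckhauser, 2005). What we add is that this device is *forced* in one-bit meta-signaling, so that its limitations bind every strategy.

## 3 Model 3: imperfect eyes

### 3.1 The model

We add perception error to Model 2 of Odouard and Price. An infinite population plays infinitely many rounds with discount factor $k\in(0,1)$. Cooperation (`c`) costs $\gamma>0$ and gives the partner $\beta>\gamma$. Defection (`d`) costs and gives nothing. Throughout, $p\in(0,1)$ and $\epsilon,\delta,\eta\in(0,\frac12)$, and all errors are independent.

Each agent holds one of finitely many *tags*, all present initially. There is a finite set $M$ of at least two *words*, each naming a tag. We call the original case, where words and tags are both $\{0,1\}$, *one-bit gossip*.

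**Model 3 description**

1. Each agent becomes an actor with probability $1-p$ and an observer otherwise. Actors are paired at random. Every agent is independently watched by one observer with probability $p$, and does not know whether she is watched. Each actor thus has a possibly empty chain of observers above her.
2. Actors see both their tags and choose intended actions. With probability $\epsilon$, the resulting *deed* is the opposite of the intention.
3. Each actor knows her own deed and misperceives her partner's with probability $\eta$. The two actors then speak simultaneously.
4. Observers speak in turn up each chain. Each sees the actors' old tags, and hears both actors and the observers below her in her own chain. She misperceives each deed with probability $\eta$.
5. Any intended word *slips* with probability $\delta$ to a uniformly chosen other word. All listeners hear the same result.
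6. A watched agent receives the tag named by her observer. An unwatched actor receives the tag named by her partner. An unwatched observer keeps her tag.

Everyone must speak, and speakers have no other information about the current interaction. In particular, payoffs do not reveal deeds, and observers' old tags are not displayed.

Write $\theta\in\{\mathtt c,\mathtt d\}^2$ for the pair of deeds, and $P_\theta(s)$ for the probability that an observer perceives it as $s$. This $4\times4$ matrix is positive and invertible. Theorem 1 uses nothing else about it.

### 3.2 Stability

As in the source, a strategy is *stable* if, when it predominates, it strictly outperforms every strategy that chooses differently with positive probability.

A lone agent cannot affect the population and always meets fresh partners. She therefore faces a discounted decision problem whose state at the start of round $t$ is her tag. Let $V_t(\tau)$ be the optimal value of holding tag $\tau$.

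**In every situation it reaches, a stable strategy makes the unique optimal choice.** If another choice were optimal, making it and continuing optimally would do at least as well.

It follows that stable choices are deterministic and depend only on $t$ and on payoff-relevant information from the current round:

- An actor's intention depends only on the two tags.
- Her word depends only on those tags, her deed and her perception.
- An observer's word depends only on the actors' tags, the words she has heard and her perception.

Because of errors, every combination of deeds, perceptions and heard words is reached.

### 3.3 Analysis

#### 3.3.1 Eyewitnesses: fail

**Theorem 1.** *Suppose there are two tags. For any finite vocabulary and any positive invertible perception matrix, no observer's word in a stable state depends on her perception.*

The intuition is as follows. With only two rewards, a word that is sure to be approved is unbeatable, and one that is sure to be condemned is useless. A witness therefore consults her eyes only if *each* word she uses will be checked by another eyewitness. No case can ever be closed. Yet some sequence of reports settles the facts so firmly that one more look cannot matter.

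**Setting up.** Fix a stable state, a round $t$ and the actors' tags. A *history* $h$ lists the words an observer has heard, and $f_h(s)$ is the word she intends on perceiving $s$. The words in the range of $f_h$ are *used*. Call $h$ *open* if $f_h$ is not constant. We must show that no history is open.

Put $a=\delta/(|M|-1)$ and $b=1-\delta-a>0$. A word is heard with probability $a+b$ if intended and $a$ otherwise. Let $L_h(\theta)>0$ be the joint probability of $\theta$ and $h$, given a long enough chain. Let $\pi_\theta(m)=P_\theta(f_h=m)$. Then

$$L_{hm}(\theta)=L_h(\theta)\,\bigl(a+b\,\pi_\theta(m)\bigr).\tag{1}$$

Let $v(m)$ be the value under $V_{t+1}$ of the tag named by $m$. An observer's word affects her only through the reply of the next observer. Define

$$W_m(\theta)=\sum_{s'}P_\theta(s')\,v\bigl(f_{hm}(s')\bigr),\qquad G(m,s)=\sum_\theta L_h(\theta)P_\theta(s)W_m(\theta).$$

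Given $h$ and $s$, her payoff from intending $m$ is a constant plus a positive multiple of $G(m,s)$. Hence $f_h(s)$ is the unique maximizer of $G(\cdot,s)$.

**Lemma 1 (no case closes).** *With two tags, if $h$ is open and $m$ is used at $h$, then $hm$ is open.*

*Proof.* The tags have different values, since otherwise all words tie. Suppose $f_{hm}$ is constant. If it names the better tag, then $m$ is optimal for every $s$, so uniqueness makes $f_h$ constant. If it names the worse tag, then $m$ is never uniquely optimal, so it is not used. ∎

Say that $h$ *tests* the pair $\theta,\theta'$ if $\pi_\theta\ne\pi_{\theta'}$. The pair's *gap* is $\log\bigl(L_h(\theta)/L_h(\theta')\bigr)$.

**Lemma 2 (witnesses need doubt).** *With any finite number of tags, there is a constant $C$ such that every open history tests a pair whose gap lies in $[-C,C]$.*

*Proof.* Call $\theta$ *relevant* if $W_m(\theta)$ is not the same for all used $m$. Some $\theta$ is relevant, or the used words would tie. Let $\theta^*$ be a relevant state with the largest weight $L_h$. Choose used words $m_1,m_2$ with $W_{m_1}(\theta^*)\ne W_{m_2}(\theta^*)$.

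There are three positive constants that do not depend on $h$:

- Only finitely many maps from perceptions to words exist, so any nonzero difference $W_{m_1}(\theta)-W_{m_2}(\theta)$ has size at least some $\rho_1$.
- Since $P$ is invertible, there is $\rho_2$ with $\sum_s|\sum_\theta z_\theta P_\theta(s)|\ge\rho_2\max_\theta|z_\theta|$ for all $z$.
- Let $\rho_3$ be the least entry of $P$, so that $\pi_\theta(m)\ge\rho_3$ for used $m$.

Consider

$$\Phi=\sum_{m\text{ used}}\pi_{\theta^*}(m)\sum_s\bigl[G(f_h(s),s)-G(m,s)\bigr].$$

Every bracket is nonnegative. For each $s$, the brackets for $m_1$ and $m_2$ sum to at least $|G(m_1,s)-G(m_2,s)|$. Therefore $\Phi\ge\rho_1\rho_2\rho_3L_h(\theta^*)$.

On the other hand, expanding $G$ gives

$$\Phi=\sum_\theta L_h(\theta)\sum_{m\text{ used}}\bigl(\pi_\theta(m)-\pi_{\theta^*}(m)\bigr)W_m(\theta).$$

The inner sum is at most $R=\max v-\min v>0$. It vanishes unless $\theta$ is relevant and $\pi_\theta\ne\pi_{\theta^*}$. At most three states qualify, so one of them satisfies

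$$\frac{\rho_1\rho_2\rho_3}{3R}\,L_h(\theta^*)\le L_h(\theta)\le L_h(\theta^*).\qquad∎$$

**Proof of Theorem 1 (doubt runs out).** Some care is needed, because reports that settle one question may reopen another. Fix an order and an orientation for the six pairs of states. By (1), the possible one-step changes in a gap form a finite set. Choose $0<\mu\le\kappa$ so that all nonzero changes have size in $[\mu,\kappa]$. An untested pair's gap does not change. A tested pair's gap is increased by some used word.

Suppose an open history exists. Let $j\in\{0,\dots,6\}$ be the largest number with this property: for every $K$, some open history has at least $j$ gaps exceeding $K$ in size. By maximality, we can fix $K\ge C$ such that no open history has $j+1$ gaps exceeding $K$ in size.

Take an integer $N>(2K/\mu+2)^6$, and an open history with $j$ gaps exceeding $K+\kappa N$ in size. Extend it by any $N$ successive used words. By Lemma 1, all the resulting histories are open. The $j$ large gaps continue to exceed $K$ in size, so the remaining gaps stay in $[-K,K]$. By Lemma 2, each history tests one of these remaining pairs.

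Now choose the words. At each step, take the first remaining pair that is tested, and append a used word that increases its gap. That gap rises by at least $\mu$, and the earlier remaining gaps do not move. Thus the vector of integers $\lfloor\text{gap}/\mu\rfloor$, indexed by the remaining pairs, strictly increases in lexicographic order at each of the $N$ steps. It has at most $(2K/\mu+2)^6$ possible values, a contradiction. ∎

#### 3.3.2 Sparing the victim: fail

Observers who ignore their eyes can still compare the two actors' words. Define

$$\epsilon^*(\eta)=\frac{\eta(1-2\eta)}{1-2\eta^2}.$$

**Theorem 2.** *Consider a stable state of one-bit gossip in which, in some round and at some pair of tags, actor $B$ intends to cooperate with actor $A$. Then:*

*(a) $B$'s word, which is $A$'s new tag unless overwritten, depends on $B$'s own deed.*

*(b) $\epsilon>\epsilon^*(\eta)$.*

*(c) If $A$ and $B$ hold the same tag, their common signaling rule $f(\text{own deed},\text{perceived deed})$ satisfies $f(\mathtt c,\mathtt d)=f(\mathtt d,\mathtt c)$.*

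Part (a) excludes every signaling rule based only on the old tags and the judged agent's deed. Part (c) says that a lone defector and her victim, perceiving and speaking correctly, give each other the same tag.

*Proof.* Code the words as $\pm1$, and let $f_A,f_B$ be the actors' signaling rules.

**$A$ must use her eyes.** By Theorem 1, the deeds affect $B$'s next tag only through the actors' words. If $f_A$ ignored $A$'s perception, then $B$'s prospects would be the same after either deed. Intending to defect would gain her $(1-2\epsilon)\gamma$. So there is a deed $x$ of $A$ with $f_A(x,\mathtt c)\ne f_A(x,\mathtt d)$. Fix this $x$.

**$A$ must be predicting $B$'s word.** Let $r(m_A,m_B)$ be the word $A$'s observer intends after hearing the actors. Given $m_B$, the advantage to $A$ of intending $+1$ is a fixed positive multiple of

$$D(m_B)=v\bigl(r(+1,m_B)\bigr)-v\bigl(r(-1,m_B)\bigr).$$

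Her strict preference reverses with her perception, so $D$ takes both signs. There are only two tags, so the two values of $D$ have equal size. Hence $D(m_B)$ is a positive multiple of $\sigma m_B$ for some $\sigma\in\{\pm1\}$.

If $B$'s deed is $y$, her expected intended word is

$$u(y)=(1-\eta)f_B(y,x)+\eta f_B(y,\bar x),$$

where $\bar x$ is the opposite of $x$. This number has the sign of $f_B(y,x)$, and its size is $1$ or $1-2\eta$. Slips only multiply it by $1-2\delta$.

After perceiving `c` or `d`, the odds that $A$ puts on $B$ having defected are

$$o_{\mathtt c}=\frac{\epsilon\eta}{(1-\epsilon)(1-\eta)}<o_{\mathtt d}=\frac{\epsilon(1-\eta)}{(1-\epsilon)\eta}.\tag{2}$$

Consequently $f_A(x,s)=\sigma\operatorname{sgn}\bigl(u(\mathtt c)+o_s\,u(\mathtt d)\bigr)$.

**Consequences.** This sign changes strictly with $s$. So $u(\mathtt c)$ and $u(\mathtt d)$ have opposite signs, which proves (a), and

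$$o_{\mathtt c}<|u(\mathtt c)|/|u(\mathtt d)|<o_{\mathtt d}.$$

The middle ratio is at least $1-2\eta$. Thus $o_{\mathtt d}>1-2\eta$, which rearranges to (b).

The same inequalities give $f_A(x,y)=\sigma\operatorname{sgn}u(y)=\sigma f_B(y,x)$ for both $y$. With equal tags, $f_A=f_B=f$. Taking $y=x$ forces $\sigma=1$, and taking $y=\bar x$ then gives (c). ∎

## 4 Joint judging: what survives

### 4.1 The focal strategy

Theorem 2 suggests that the actors should report on the interaction as a whole. The *joint judge* behaves as follows.

1. **Action.** Cooperate exactly when the partner's tag is 1. A deed that follows this rule *conforms*.
2. **Signal.** Say 1 exactly when one's own deed conformed and the partner's appeared to conform.
3. **Meta-signal.** As first observer, say 1 exactly when the two actors were heard to say the same word. As a later observer, say 1 exactly when the preceding observer's heard word was the prescribed one.

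### 4.2 Analysis

#### 4.2.1 Cooperative and communicative: check

Everyone always speaks and uses the same informative rule. A new tag is 0 with probability at most $2\epsilon+\eta+\delta$ if a partner gives it. The bound is $2\eta+3\delta$ for a first observer, since actors who perceive correctly intend the same word. It is $2\delta$ for a later observer.

Each round renews a fraction $1-p(1-p)$ of the tags, regardless of their values. The long-run share of 0-tags is therefore at most $2\epsilon+2\eta+3\delta$, and

$$\text{long-run defection rate}\le3\epsilon+2\eta+3\delta.\tag{3}$$

#### 4.2.2 Stability: check

Define

$$\Delta=\frac{(1-p)(1-2\epsilon)\beta}{1-p(1-p)k},$$

$$H=(1-p)(1-2\delta)(1-\epsilon)(1-2\eta)-p(1-2\delta)^3\,\eta\,\bigl(1-2(1-\epsilon)\eta\bigr).$$

**Theorem 3.** *In one-bit gossip, joint judging is stable if and only if*

$$\frac{\eta(1-2\eta)}{1-\eta}<\frac{\epsilon}{1-\epsilon}<\frac{(1-\eta)(1-2\eta)}{\eta}\qquad\text{and}\qquad k\Delta H>\gamma.\tag{4}$$

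*In particular, fix $\eta\le\frac14$, $p\le\frac12$ and any $\delta,k$. A stable strategy that ever intends to cooperate exists for some $\beta/\gamma$ if and only if $\epsilon>\epsilon^*(\eta)$.*

*Proof.* Payoffs are bounded and discounted. Stability is therefore equivalent to every single deviation being strictly costly when followed by a return to the strategy.

**The value of a tag.** An actor with tag 1 receives $(1-2\epsilon)\beta$ more than one with tag 0. Her own tag affects neither her costs nor the distribution of her next tag. An old tag survives only if its holder is an unwatched observer. Summing over the rounds it survives gives

$$V_t(1)-V_t(0)=(1-p)(1-2\epsilon)\beta\sum_{n\ge0}\bigl(p(1-p)k\bigr)^n=\Delta>0.$$

**Observers' words.** Each prescribed word is determined by words that the next observer also hears. Deviating costs $pk(1-2\delta)^2\Delta>0$.

**Actors' words.** An actor strictly prefers the word her partner is more likely to intend. If her own deed did not conform, he intends 1 with probability at most $\eta<\frac12$. She therefore prefers 0, as prescribed.

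If her deed conformed, he intends 1 with probability $(1-\eta)/(1+o)$, where $o$ is her odds that his deed did not conform. She prefers 1 when $o<1-2\eta$ and 0 when $o>1-2\eta$. The two possible odds are those in (2). Her prescribed words are thus strictly best exactly when $o_{\mathtt c}<1-2\eta<o_{\mathtt d}$. This is the first condition in (4).

**Actions.** If she is unwatched, a conforming deed raises her chance of tag 1 by $(1-2\delta)(1-\epsilon)(1-2\eta)$.

If she is watched, what matters is agreement. The intended words differ with probability $2(1-\epsilon)\eta(1-\eta)+\epsilon\eta$ after a conforming deed, and $(1-\epsilon)\eta$ otherwise. The difference is $\eta(1-2(1-\epsilon)\eta)$. Slips by the two actors and the observer scale its effect by $(1-2\delta)^3$.

Overall, a conforming deed raises her chance of tag 1 by $H$. Changing her intention changes the probability of that deed by $1-2\epsilon$. The total costs of wrongly intending to defect and to cooperate are therefore

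$$C_{\rm def}=(1-2\epsilon)(k\Delta H-\gamma),\qquad C_{\rm coop}=(1-2\epsilon)(k\Delta H+\gamma).$$

Both are positive exactly when $k\Delta H>\gamma$.

**Sharpness.** The leftmost inequality in (4) is $\epsilon>\epsilon^*(\eta)$. For $\eta\le\frac14$, the upper bound on the odds exceeds 1, so it holds automatically. If also $p\le\frac12$, then $(1-p)(1-\epsilon)(1-2\eta)>\frac18\ge p\eta$. Hence $H>0$, and a large $\beta/\gamma$ satisfies (4). Necessity is Theorem 2(b). ∎

As $\eta\to0$, the condition $k\Delta H>\gamma$ becomes that of Odouard and Price with $\beta$ replaced by $(1-\epsilon)\beta$. For $p=0.1$, $k=0.95$ and $\epsilon=\delta=0.01$, their norm needs $\beta/\gamma$ above about 1.24 with perfect perception. Joint judging needs about 1.28 with $\eta=0.01$.

## 5 Discussion

### 5.1 Error

With perfect perception, error serves to expose latent traits, and an arbitrarily small amount suffices. Here it must also make an apparent deviation believable to the person who sees it.

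Every strategy defects at rate at least $\epsilon$. So every stable state of one-bit gossip has defection rate above $\epsilon^*(\eta)=\eta-O(\eta^2)$. Conversely, $\epsilon^*(\eta)<\eta$, so the second part of Theorem 3 permits $\epsilon=\eta$. Then (3) gives a rate of at most $5\eta+3\delta$. When $\epsilon$ and $\delta$ can be chosen freely and the benefit is large enough, the least achievable defection rate is of order $\eta$.

### 5.2 Relaxation of assumptions

**More tags.** A third tag defeats Lemma 1. A witness can be offered a safe, middling reward for closing a case, or a gamble for keeping it open.

**Proposition 4.** *Suppose $k(1-p)^2\beta>\gamma(1-p(1-p)k)$. Let words and tags be $\{0,1,2\}$, let $\delta=\epsilon$ and $\eta=\epsilon^2$, and let all but an $\epsilon$-fraction of agents start with tag 1. For all small $\epsilon$, there is a stable state with defection rate $O(\epsilon)$ in which observers at every depth sometimes use their perceptions.*

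Thus three is the least number of tags that permits observers to act as eyewitnesses. The construction relies on opposing reports cancelling exactly, and some such coincidence is unavoidable.

**Theorem 5.** *Fix finite sets of tags and words, the slip rate $\delta$, and a strategy. Let the observers' channel $P$ range over the positive invertible $4\times4$ stochastic matrices. The channels at which this strategy is stable and has an observer use her perception form a set of Lebesgue measure zero.*

Both proofs are in the Appendix. Theorem 5 does not exclude tuning a different strategy to each channel. Joint judging needs no such tuning, since it never uses the observers' channel.

**More words.** Victims can be spared if a word carries a second bit for confession. Let each actor report whether her partner seemed to conform, which sets his tag, and whether she herself conformed. The first observer approves exactly when the two accounts match. Observers use one designated word for each tag and check one another as before.

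Given an actor's information, the two bits her partner intends are independent. When $\epsilon>\eta$, her truthful account is the unique likeliest match. The chance of a match does not depend on her deed, so the argument of Theorem 3 gives stability for large $\beta/\gamma$. Victim blaming thus comes from making one bit serve as both verdict and confession.

**What observers know.** Suppose each chain hears only its own actor. The proof of Theorem 1 is unchanged, but an actor's ranking of words now cannot depend on her perception. With two tags, nobody in a stable state then intends to cooperate.

We do not cover observers who hear the other chain. Nor do we cover the display of observers' own old tags, which one passage of the source permits and which might serve as a lottery.

### 5.3 The strength of the limits

Our impossibility results concern strict stability, the standard set by Odouard and Price. They do not exclude equilibria in which indifferent speakers happen to tell the truth. Such indifference, however, is the weakness that meta-signaling was introduced to remove.

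### 5.4 Conclusions

Under independent misperception, a chain of observers with one-bit tags can enforce consistency between reports, but it cannot contribute evidence. When words are also one bit, this forces shared blame and sets an exact floor on error. Two questions remain open here.

1. *Larger vocabularies.* How far can additional words lower the floor on $\epsilon$?
2. *Correlated perception.* How strongly must witnesses' mistakes be correlated for eyewitness testimony to be stable with two tags?

## Appendix: Proofs

### A.1 Three tags permit eyewitnesses (Proposition 4)

**The strategy.** An actor cooperates unless her own tag is 2 or her partner's is 0. The chain above $A$ examines whether $B$'s deed conformed to this rule, and symmetrically for the other chain.

Number the speakers $n=0,1,\dots$, starting with $A$. The case is *pending* if all earlier speakers in the chain were heard to say 0. The *standing verdict* is then "conformed" for even $n$ and "deviated" for odd $n$.

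In a pending case, a speaker *challenges*, by saying 0, if her perception contradicts the standing verdict. Otherwise she *accepts*, by saying 1 if $n=0$ and 2 if $n\ge1$.

The first nonzero word closes the case. Each later observer says 1 if the preceding word was proper and 0 otherwise. The closing word is proper if it is the accepting word. A later word is proper if it is the prescribed one.

**Values.** A new tag differs from 1 only after some error in a deed, a perception or a word. Depths are geometrically distributed, so tags 0 and 2 have share $O(\epsilon)$ in every round. This gives the defection rate.

The distribution of a new tag does not depend on old tags. Tag 2 saves the cost of cooperating, and tag 0 forfeits the benefit. With $\Lambda=(1-p)/(1-p(1-p)k)$, it follows that as $\epsilon\to0$, uniformly in $t$,

$$V_t(2)-V_t(1)\to\Lambda\gamma,\qquad V_t(1)-V_t(0)\to\Lambda\beta.$$

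**Beliefs.** $B$'s word concerns $A$'s deed and carries no information about her own. A challenge is heard with probability $a+b(1-\eta)$ when the standing verdict is wrong, and $a+b\eta$ when it is right. Two successive challenges therefore cancel. Before a speaker consults her perception, her odds that the standing verdict is wrong are

$$\frac{\epsilon}{1-\epsilon}\quad(n\text{ even}),\qquad\frac{(1-\epsilon)(a+b\eta)}{\epsilon\,(a+b(1-\eta))}\to\frac12\quad(n\text{ odd}).$$

Since $\eta=\epsilon^2$, her perception is correct with conditional probability $1-O(\epsilon)$, whatever it is and uniformly in $n$. The next speaker shares it with probability $1-O(\epsilon)$.

**Incentives.** Up to probability $O(\epsilon)$, a watched speaker in a pending case receives:

- tag 2 for a challenge that her perception supports;
- tag 1 for accepting;
- tag 0 for an unsupported challenge or an improper word.

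In a closed case, she receives 1 for the prescribed word and 0 otherwise. Every prescribed word is therefore strictly best for small $\epsilon$.

An actor's deed affects her tag only when she is unwatched. A nonconforming deed thus has a future cost tending to $k(1-p)\Lambda\beta$, which exceeds $\gamma$ by hypothesis. All estimates are uniform, so the strategy is stable for small $\epsilon$. ∎

### A.2 Eyewitnesses require a coincidence (Theorem 5)

Assume the set of channels is nonempty. All errors have full support, so the reachable situations and the rules $f_h$ depend only on the strategy.

Every open history $h$ has a used word $m$ with $hm$ open. Otherwise, at a stable channel, each used $W_m$ would be constant in $\theta$, and the ranking of used words could not depend on $s$.

We can therefore fix an infinite path $h_0,h_1,\dots$ of open histories, with each step given by a used word. Let $E_n$ be the set of perceptions on which the word leading from $h_n$ to $h_{n+1}$ is intended. It is nonempty and proper. Fix a subsequence along which the empirical frequencies of $E_0,\dots,E_{n-1}$ converge to a distribution $\varphi$. These choices do not depend on $P$.

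For a positive distribution $q$ on perceptions, put

$$F(q)=\sum_E\varphi(E)\log\bigl(a+b\,q(E)\bigr).$$

By (1), $\frac1n\log L_{h_n}(\theta)\to F(P_\theta)$ along the subsequence. If the strategy is stable at $P$, Lemma 2 gives a pair $\theta\ne\theta'$ whose gap lies in $[-C,C]$ infinitely often along that subsequence. Hence $F(P_\theta)=F(P_{\theta'})$.

The function $F$ is real analytic on the open simplex. It is not constant: all its terms are concave, and any term with $\varphi(E)>0$ is strictly concave along a segment on which $q(E)$ varies. So $F(P_\theta)-F(P_{\theta'})$ is a nonzero analytic function of $P$, and its zero set has measure zero. Taking the union over the six pairs completes the proof. ∎
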